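# On the Price of Imperfect Targets in Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Q-learning refreshes its targets long before the Bellman regressions are solved. Li et al. (2026) showed that this is harmless on one family of MDPs. We determine its worst-case cost for stagewise critics that can represent every function on a finite observation set and are trained by constant-step SGD on well-covered data. Fitted Q-iteration is polynomial in this setting.

We first show that, with one SGD step per target copy, the sample complexity is exponential in the horizon $H$ for every fixed feature map other than a lookup table. The same holds for polynomially wide two-layer ReLU networks. The base of the exponential can approach the number of actions, which is the rate of trajectory importance sampling.

We then prove matching upper and lower bounds for all periodic and Polyak-averaged targets. The exponent is $\Theta(\chi H)$, where $\chi$ is an explicit function of the target rule. Polynomial sample complexity therefore requires a target lag of order $\log H$ with hard copies and of order $\sqrt{H/\log H}$ with Polyak averaging, and these lags suffice.

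## 1 Introduction

Temporal-difference (TD) learning (Sutton, 1988) fits a value function to targets computed from that same function. Most finite-sample theory assumes that each fit is completed before the targets change (Munos and Szepesvári, 2008; Chen and Jiang, 2019). Implementations instead copy the critic periodically (Mnih et al., 2015) or average it slowly (Lillicrap et al., 2016), so every target comes from an unfinished regression.

Li et al. (2026) analyze the extreme case of one SGD step per target copy. They use a separate ReLU critic at each stage and obtain guarantees polynomial in $H$ on a constructed family of MDPs. It is natural to expect this to hold generally, since no stage bootstraps from itself and such schemes converge asymptotically even off-policy (De Asis et al., 2020). In that family, however, every transition shrinks downstream errors in the action contrast by a factor of at least eight. This leaves open the following question:

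> *How accurately must Bellman regressions be solved, and what does it cost to solve them less accurately?*

We answer it up to constant factors in the exponent. Our contributions are the following.

- **An exponential cost for every critic that generalizes.** With one step per copy, TD learning needs $e^{\Omega(H)}$ episodes unless the features of distinct observations are orthogonal (Theorem 5.2). Three observations and two actions suffice. The bound holds for the ReLU critic of Li et al. at polynomial width (Corollary 5.6).
- **A sharp law for target rules.** For any copy period and averaging rate, the horizon enters through $e^{\Theta(\chi H)}$, with $\chi$ defined in (4.2). The upper bound needs no action gap (Theorem 5.3). This gives necessary and sufficient target lags and separates hard copies from Polyak averaging (Corollary 5.4).
- **The exact worst-case base.** With $A$ actions and one step per copy, $A^H\mathrm{poly}(H)$ episodes always suffice. For runs long enough to forget their initialization, no smaller base does (Theorem 5.5).

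**Notation.** We write $\mathbf 1$ for the constant function and $\mathbf e_x$ for the indicator of $x$. For a random function $f$, $\|f\|_{L^q}=(\mathbb E\|f\|_\infty^q)^{1/q}$. Positive constants $c,C$, and those hidden by $O,\Theta,\asymp$, may depend on the observations, the kernel, the data distribution and $A$. They never depend on $H$ or on a hyperparameter.

## 2 Related Work

**Off-policy instability.** Discounted TD with shared parameters can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1996). Fixed-horizon TD avoids divergence by separating the stages (De Asis et al., 2020). Exponential lower bounds for finite-horizon offline RL are known under realizability (Wang et al., 2021; Zanette, 2021). They are information-theoretic and rely on a failure of Bellman completeness. Our critics are complete, so our bounds isolate the cost of unfinished optimization.

**Target networks.** Zhang et al. (2021), Chen et al. (2023), Fellows et al. (2023) and Asadi et al. (2023) give conditions under which target networks stabilize discounted TD. Closest to our upper bound, Che et al. (2024) show that a copy period logarithmic in the effective horizon suffices for overparameterized linear critics. The hard-copy case of Theorem 5.3 is a finite-horizon, finite-sample counterpart of that result. We know of no earlier matching lower bound, and no earlier sharp threshold for Polyak averaging.

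**Neural TD learning.** Cai et al. (2019), Xu and Gu (2020) and Li et al. (2026) control a wide network through its initial tangent kernel (Jacot et al., 2018). We work in the same regime and use the same standard linearization.

**Techniques.** Amplification along a chain of individually stable filters is known as string instability (Swaroop and Hedrick, 1996; Seiler et al., 2004) and as convective instability (Deissler, 1985). We borrow that frequency-domain viewpoint. Our upper bound adapts coupling and concave moduli of continuity from diffusion theory (Lindvall and Rogers, 1986; Ishii and Lions, 1990).

## 3 Preliminaries

### 3.1 Episodic Markov Decision Processes

An MDP has horizon $H\ge2$, a set $\mathcal X$ of $S\ge2$ states, actions $\{1,\dots,A\}$ with $A\ge2$, and random rewards in $[-1,1]$. Transitions and rewards may depend on the stage. We write $Q_h^\star$ for the optimal action values, $J(\pi)$ for the expected return of a policy, and $J^\star$ for its maximum.

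### 3.2 Data Model

Fix a distribution $\mu$ with full support on $\mathcal X$. Let $\mathfrak M_H(\mu)$ be the class of MDPs in which uniformly random actions give the state law $\mu$ at every stage. Coverage is then independent of $H$.

### 3.3 Kernel and Neural Critics

A *kernel critic* is $Q_h(x,a)=\langle\theta_{h,a},\phi(x)\rangle$, initialized at zero. Its kernel is $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$. We assume throughout that $\kappa$ is positive definite, so every Bellman target is representable.

For $\mathcal X\subset\mathbb R^d\setminus\{0\}$ with $d\ge2$, the *neural critic* of Li et al. is
$$Q_h(x,a)=b_{h,a}+m^{-1/2}\sum_{u=1}^mU_{h,a,u}\,\mathrm{ReLU}(w_{h,u}^\top x).$$
All parameters are trained. Half of the neurons start with independent uniform unit vectors $w$ and Rademacher heads. The other half duplicate them with opposite heads, and the biases start at zero. The tangent kernel converges to $\mathbf 1\{a=a'\}\kappa(x,x')$, where
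$$\kappa(x,x')=1+\mathbb E[\mathrm{ReLU}(w^\top x)\mathrm{ReLU}(w^\top x')]+\langle x,x'\rangle\,\mathbb P(w^\top x>0,\ w^\top x'>0).\tag{3.1}$$
The last term is positive definite when no two observations are parallel (Du et al., 2019, Theorem 3.1).

## 4 Temporal Difference Learning

**Algorithm 1.** The inputs are a step size $\eta$, a batch size $n$, a period $L$, an averaging rate $\beta\in(0,1]$, and a number of rounds $R$.

1. Initialize the critic and copy it to the target $\bar Q$.
2. In each of $R$ rounds:
   - Repeat $L$ times: collect $n$ fresh episodes with uniform actions and take one SGD step at every stage.
   - Set $\bar\theta\leftarrow(1-\beta)\bar\theta+\beta\theta$.
3. Commit to the policy $\hat\pi$ that is greedy for $\bar Q$.

The run takes $K=RL$ steps and uses $T=Kn$ episodes. The case $L=\beta=1$ is the procedure of Li et al., except that we use all fresh records instead of resampling them.

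### 4.1 One TD Update

A stage-$h$ record $(X_l,A_l,r_l,X_l')$ has the detached label $Y_l=r_l+\max_a\bar Q_{h+1}(X_l',a)$, with $\bar Q_{H+1}=0$. For a kernel critic, one step on the half-squared loss is
$$Q_h(\cdot,a)\leftarrow Q_h(\cdot,a)+\frac\eta n\sum_{l:A_l=a}\bigl(Y_l-Q_h(X_l,a)\bigr)\kappa(\cdot,X_l).\tag{4.1}$$
We assume $0<\eta\le1/\max_x\kappa(x,x)$, so that a step on a single record never overshoots its label.

### 4.2 The Lag Ratio

The mean update is governed by $\mathsf K=A^{-1}\kappa\,\mathrm{diag}(\mu)$. This operator is self-adjoint on $L^2(\mu)$, and $\eta\|\mathsf K\|\le1/2$. Let $\lambda>0$ be its smallest eigenvalue. Then $\delta=(1-\eta\lambda)^L$ is the fraction of a regression that one round leaves unsolved. Define
$$\tau=\frac{\delta}{1-\delta},\qquad \varsigma^2=\frac{1-\beta}{\beta^2},\qquad \ell=\tau+\frac1\beta,\qquad \chi=\frac{\tau^2}{\tau+\tau^2+\varsigma^2}.\tag{4.2}$$
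Measured in rounds, $\tau$ is the mean lag caused by unfinished regression. The total lag of one stage has mean $\ell$ and variance $\tau+\tau^2+\varsigma^2$. Exact fitted Q-iteration corresponds to $\chi=0$.

## 5 Theoretical Analysis

We state the lower bound and then the matching upper bound. We next identify the worst-case base and transfer the results to finite-width networks.

### 5.1 The Cost of Imperfect Targets

**Condition 5.1 (A critic that generalizes).** We have $S\ge3$, the law $\mu$ is uniform, and every row of $\kappa$ has a nonzero off-diagonal entry.

**Theorem 5.2 (Lower bound).** Consider a kernel critic under Condition 5.1, and any $H,\eta,n,L,\beta,R$. If
$$T\le\tfrac12\chi\,e^{c\chi H},$$
then some MDP in $\mathfrak M_H(\mu)$ has $\mathbb E[J^\star-J(\hat\pi)]\ge c\chi^8$. If $R\le c\ell H$, then some MDP in $\mathfrak M_H(\mu)$ has $\mathbb E[J^\star-J(\hat\pi)]\ge c$, whatever the batch size. When $L=1$, the row condition can be weakened to $\kappa$ being non-diagonal.

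**Remark (One step per copy).** For $L=\beta=1$ we have $\chi\ge1/2$. Reaching a small constant suboptimality then takes exponentially many episodes. This already happens for a lookup table with a trained output bias, $\kappa=I+\mathbf 1\mathbf 1^\top$. On the instances that amplify noise, the optimal policy and the exploration policy even have the same state distribution at every stage.

### 5.2 How Slowly the Targets Must Move

**Theorem 5.3 (Upper bound).** Consider any kernel critic and any MDP in $\mathfrak M_H(\mu)$. Put $\Gamma=CHe^{C\chi H}$ and let $\varepsilon,p\in(0,1)$. If
$$R\ge C\ell\Bigl(H+\log\frac1{\varepsilon p}\Bigr),\qquad n\ge \frac{C\eta H^2\Gamma^2}{\varepsilon^2}\log\frac{HK}p,$$
then $\max_h\|\bar Q_h-Q_h^\star\|_\infty\le\varepsilon$ with probability at least $1-p$. On that event $J^\star-J(\hat\pi)\le2H\varepsilon$.

One may instead take $\Gamma=CH$ if $\kappa$ is diagonal, and $\Gamma=CHA^{H/2}$ if $L=\beta=1$.

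A *rule* is a choice of $(\eta,L,\beta)$ for each $H$. Call it *efficient* if every inverse-polynomial expected suboptimality is attainable on all of $\mathfrak M_H(\mu)$ with polynomial $T$.

**Corollary 5.4 (Efficient target rules).** Under Condition 5.1, a rule is efficient if and only if $\chi=O(\log H/H)$ and $L\ell$ is polynomial in $H$. Subject to the latter requirement, the standard rules behave as follows.

| Rule | $\chi$ | Efficient exactly when | Fewest SGD steps of an efficient rule |
|---|---|---|---|
| Copy after every step | at least $1/2$ | never | not applicable |
| Copy every $L$ steps | $(1-\eta\lambda)^L$ | $(1-\eta\lambda)^L=O(\log H/H)$ | $\Theta(\eta^{-1}H\log H)$ |
| Polyak averaging, $L=1$ | $\Theta(\min\{1,\beta^2/\eta^2\})$ | $\beta=O(\eta\sqrt{\log H/H})$ | $\Theta(\eta^{-1}H^{3/2}/\sqrt{\log H})$ |

**Remark (Required regression accuracy).** With hard copies, removing any fixed fraction of the regression error in each round still gives exponential sample complexity. The unsolved fraction must be $O(\log H/H)$, and this is enough. The two theorems also show that, for $S\ge3$ and uniform $\mu$, one step per copy can be efficient if and only if $\kappa$ is diagonal.

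### 5.3 The Worst-Case Base

**Theorem 5.5 (The rate of importance sampling).** Let $A\ge2$ and $1<a<A$. There are a finite set $\mathcal X\subset\mathbb R^2$ and a law $\mu$ with the following property. For the kernel critic (3.1) with $L=\beta=1$, whenever $H\ge C$, $K\ge CH/\eta$ and $T\le a^H$, some MDP in $\mathfrak M_H(\mu)$ has $\mathbb E[J^\star-J(\hat\pi)]\ge c$.

By the last assertion of Theorem 5.3, this fails for every $a>A$.

### 5.4 Finite-Width Networks and Regret

**Corollary 5.6 (Neural TD).** Run Algorithm 1 with the neural critic on pairwise non-parallel observations.

1. Suppose $S\ge3$, all inner products are nonnegative, $\mu$ is uniform and $L=\beta=1$. If $T\le e^{cH}/4$ and $m\ge(2T/\eta)^C$, then some MDP in $\mathfrak M_H(\mu)$ has $\mathbb E[J^\star-J(\hat\pi)]\ge c$. On that MDP, explore-then-commit has expected regret linear in the number of episodes.
2. The conclusion of Theorem 5.3 holds for the network if $m\ge(CK\Gamma/(\varepsilon p))^C$.

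Thus, on three one-hot observations, the same architecture fails at every subexponential budget when it copies after each step and is sufficiently wide. It succeeds with polynomial width and samples when it copies every $\Theta(\eta^{-1}\log H)$ steps.

## 6 Conclusion

For an expressive critic that generalizes, unfinished Bellman regressions cost a factor $e^{\Theta(\chi H)}$ in samples. The polynomial guarantee of Li et al. therefore does not extend to general MDPs, even with complete critics and uniform coverage. A logarithmic copy period restores it.

The results concern the last iterate, a constant step size shared by all stages, and finite observation sets. They are minimax statements, so the hard MDP may depend on the hyperparameters. We do not treat networks narrow enough for the tangent kernel to change substantially. Whether such feature evolution can remove the amplification remains open.

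## A Proof Sketch of Theorems 5.2 and 5.3

A critic that tracks a slowly moving target $y$ outputs approximately $y-\mathsf N\dot y$, where the matrix $\mathsf N$ has norm $\tau$. If $\mathsf N$ is diagonal, this is only a delay. An off-diagonal entry adds the *velocity* of the target at one state to the *value* at another.

Let the optimal policy move around a cycle of three states. An error oscillating at frequency $\omega$ can then have different phases at these states. The velocity at one state is partly in phase with the value at another, so the amplitude gains order $\tau\omega$ per stage. Averaging over time removes only order $(\tau+\tau^2+\varsigma^2)\omega^2$. The best frequency has net gain of order $\chi$, and sampling noise contains that frequency.

For the upper bound, the maximum over actions rules out Fourier analysis. We instead propagate a concave modulus of continuity in training time. Its concavity recovers the same second-order damping.

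## B Formal Proofs

### B.1 Technical Lemmas

**Conventions.** We index stages by their *depth* $i=H-h$. Thus $Q_i(j)$ is the online critic after $j$ steps, and $\bar Q_i(t)$ is the target after $t$ rounds. Operators on $\mathbb R^{\mathcal X}$ act on each action separately, and matrix norms refer to $L^2(\mu)$. Put
$$\mathsf E=(I-\eta\mathsf K)^L,\qquad \mathsf N=\mathsf E(I-\mathsf E)^{-1},$$
so that $\|\mathsf E\|=\delta$ and $\|\mathsf N\|=\tau$. The map $\lambda'\mapsto1-(1-\eta\lambda')^L$ is concave and vanishes at zero. Hence all eigenvalues of $I-\mathsf E$ are $\asymp1-\delta$.

A *perturbed run* follows (4.1) from an arbitrary initial critic, which is also its initial target. Each label may be shifted by an amount that depends on the past and on the current batch.

Let $\mathsf d$ be the sum of two independent geometric variables. The first takes values in $\{1,2,\dots\}$ and has success probability $1-(1-\eta\lambda/2)^L$, which lies in $[(1-\delta)/2,1-\delta]$. The second takes values in $\{0,1,\dots\}$ and has success probability $\beta$. Let $\Sigma_u$ be a sum of $u$ independent copies of $\mathsf d$. We have $\mathbb Ee^{c\mathsf d/\ell}\le2$, and every atom of $\mathsf d$ has mass at most $2/\ell$. Therefore
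$$\mathbb P(\Sigma_u>t)\le2^ue^{-ct/\ell},\qquad \mathbb P(\Sigma_u\le t)\le\binom tu\Bigl(\frac2\ell\Bigr)^u\le\Bigl(\frac{2et}{u\ell}\Bigr)^u.\tag{B.1}$$

**Lemma B.1 (Forgetting and finite speed).**

(a) Let $f(j)$ follow (4.1) with arbitrary labels, bounded at step $j$ by a random variable $y_j$. Put $\|f\|_\kappa^2=\sum_af(\cdot,a)^\top\kappa^{-1}f(\cdot,a)$ and $a_j=(\mathbb E\|f(j)\|_\kappa^q)^{1/q}$, with $q\ge2$. Then
$$a_{j+1}\le(1-\eta\lambda/q)a_j+C\eta\|y_j\|_{L^q}.$$

(b) Let two perturbed runs see the same states and actions and start at sup-distance at most $\iota$. Suppose that in each batch their shifted rewards at depth $i$ differ by at most a variable of $L^2$ norm at most $\alpha_i$. Then, for a constant $C_0\ge2$,
$$\|\bar Q_k(t)-\bar Q_k'(t)\|_{L^2}\le\sum_{i=0}^kC_0^{k-i+1}\alpha_i\,\mathbb P(\Sigma_{k-i+1}\le t)+\iota\,C^{k+1}e^{-ct/\ell}.$$

**Lemma B.2 (Bounded amplification).** Let $\Gamma$ be any of the choices in Theorem 5.3. Put $\varrho=\sqrt{\eta\log(HK/p)/n}$ and assume $\Gamma\varrho\le1$. Consider a perturbed run that starts within $\iota$ of $Q^\star$ and has shifts bounded by $\alpha$. With probability at least $1-p$, all its online and target iterates stay within $\Gamma(\iota+\alpha+H\varrho)$ of $Q^\star$.

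**Transfer matrices.** A *chain* is a deterministic policy $\pi$ together with transition matrices $P_1,\dots,P_A$ whose average preserves $\mu$. For a state–action function $f$, put $f^\pi(x)=f(x,\pi(x))$ and $(\mathsf Pf)(\cdot,a)=P_af^\pi$.

Over one round with mean label $y(t)$, the mean online critic moves from $f$ to $\mathsf Ef+(I-\mathsf E)y(t)$. The target is then averaged. The resulting map from labels to targets has transfer matrix
$$G(z)=\sum_{t\ge1}G_tz^{-t}=\frac{\beta}{z-1+\beta}\bigl[I+(1-z^{-1})\mathsf N\bigr]^{-1}.\tag{B.2}$$
Its coefficients are $G_t=\sum_{u=1}^t\beta(1-\beta)^{t-u}\mathsf E^{u-1}(I-\mathsf E)$, so $\|G_t\|\le C\,\mathbb P(\mathsf d=t)$.

For a transfer matrix $M$, write $\|M\|_2^2=\sum_t\|M_t\|_F^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|M(e^{\mathrm i\omega})\|_F^2\,d\omega$. Define
$$M^{(i)}=(G\mathsf P)^iG,\qquad \sigma^2=\frac{\eta}{n(1-\delta)},\qquad \Lambda_i=\sigma\|M^{(i)}\|_2.$$
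Here $c/(nL)\le\sigma^2\le C$. If $G\mathsf P$ has spectral radius at least $\rho\ge1$ on an arc of the unit circle of length $\omega_0$, then
$$\Lambda_i^2\ge c\,\sigma^2\omega_0\,\rho^{2i}.\tag{B.3}$$

**Lemma B.3 (Resonance).** Under the hypotheses of Theorem 5.2 on $S$, $\mu$ and $\kappa$, there is a chain with $\Lambda_i^2\ge c\chi e^{4\gamma i}/(nL\ell)$ for all $i$, where $\gamma=c\chi$.

Call an MDP in $\mathfrak M_H(\mu)$ *$(\Delta,\epsilon)$-misleading at depth $i$* if every policy has state law $\mu$ at that depth and some state $x$ satisfies
$$Q_i^\star(x,1)\ge\max_{a\ne1}Q_i^\star(x,a)+\Delta,\qquad \mathbb P\{\bar Q_i(R)(x,1)\le\bar Q_i(R)(x,2)-\epsilon\}\ge\Delta.$$
For $\epsilon>0$, the performance difference identity then gives $\mathbb E[J^\star-J(\hat\pi)]\ge\mu(x)\Delta^2$.

**Lemma B.4 (Amplified noise misleads the critic).** Let $\gamma\in(0,1]$ and $1\le k_0\le H-1$. Suppose that some chain has $\Lambda_{k_0}\ge e^{\gamma k_0}$, and that $R\ge C\ell(k_0+\log(2/\gamma))$. Then some MDP is $(c\gamma^4,c\gamma^4)$-misleading at a depth at most $k_0$.

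**Lemma B.5 (Short runs).** If $1\le k_1\le H-1$ and $R\le c\ell k_1$, then some MDP is $(c,\,c\,\mathbb P(\mathsf d\le R))$-misleading at depth $k_1$.

The *mass* of a run at a given depth is $\eta/n$ times the sum of its absolute TD errors at that depth.

**Lemma B.6 (Linearization).** For $m\ge C$, there is a perturbed run with kernel (3.1), zero initialization and shifts at most $2m^{-1/4}$ with the following property. For each $k$, outside an event of probability $C(k+1)e^{-cm^{1/5}}$, if its masses at depths $0,\dots,k$ are at most $m^{1/10}$, then at these depths it stays within $m^{-1/4}$ of the neural run on the same data.

### B.2 Proofs of the Main Results

**Proof of Theorem 5.2.** Lemma B.5 with $k_1=H-1$ gives the assertion about $R\le c\ell H$.

For the first assertion, take the chain and the rate $\gamma$ of Lemma B.3. Put $k_0=\lceil C\chi^{-1}\log(2T/\chi)\rceil$, which is at least $\log(2/\gamma)$. Let $C_1$ be a large constant.

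- If $R\ge C_1\ell k_0$, then $nL\ell\le T$. Hence $\Lambda_{k_0}^2\ge c\chi e^{4\gamma k_0}/T\ge e^{2\gamma k_0}$, and Lemma B.4 applies.
- Otherwise Lemma B.5 applies with $k_1=\lceil C_1k_0/c\rceil$.

Both depths are $O(\chi^{-1}\log(2T/\chi))$. The assumption on $T$ makes them at most $H-1$. ∎

**Proof of Theorem 5.3.** Start a second run at $Q^\star$ on the same data. Lemma B.2, with $\iota=\alpha=0$, keeps it within $\varepsilon/2$ of $Q^\star$ with probability at least $1-p/2$. By Lemma B.1(b), the final targets of the two runs are at $L^2$ distance at most $HC^He^{-cR/\ell}$ at each depth. Chebyshev's inequality and a union bound finish the proof. The policy bound holds because each greedy action is $2\varepsilon$-optimal. ∎

**Proof of Corollary 5.4.** Sufficiency follows from Theorem 5.3 with inverse-polynomial $\varepsilon$ and $p$.

If $\chi H/\log H$ is unbounded, Theorem 5.2 requires superpolynomial $T$ for accuracy $H^{-9}$ along a subsequence. It also requires $K\ge cL\ell H$, and Theorem 5.3 attains this order. The table follows from (4.2) and $L\ell\asymp1/\eta+L/\beta$. ∎

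**Proof of Theorem 5.5.** We use a many-state version of the example of Tsitsiklis and Van Roy (1996). The states are $0,\dots,D$. Action 1 moves $x$ to $\min\{x+1,D\}$, and every other action moves to $0$. Let $\pi\equiv1$. Uniform actions preserve the law given by $\mu(x)=(1-1/A)A^{-x}$ for $x<D$ and $\mu(D)=A^{-D}$.

For $\varphi(x)=A^{x/2}$,
$$\|\varphi\|_\mu^2=D(1-1/A)+1,\qquad \langle\varphi,P_1\varphi\rangle_\mu=\sqrt A\,D(1-1/A)+1.$$
The means of $\varphi$ and $P_1\varphi$ stay bounded as $D$ grows. Let $\Pi_0$ be the orthogonal projection onto $\mathrm{span}\{\mathbf 1,\varphi\}$. Since $P_1\mathbf 1=\mathbf 1$, the matrix $\Pi_0P_1$ has the eigenvalue $\mathrm{Cov}_\mu(\varphi,P_1\varphi)/\mathrm{Var}_\mu(\varphi)$, which tends to $\sqrt A$. Fix $a'\in(a,A)$, and fix $D$ so that this eigenvalue exceeds $\sqrt{a'}$.

Represent state $x$ by the observation $\varphi(x)u_x$, where the $u_x\in\mathbb R^2$ are distinct unit vectors within a small angle $\epsilon$. The kernel (3.1) is positive definite. As $\epsilon\to0$ it tends to $\mathbf 1\mathbf 1^\top+c\varphi\varphi^\top$. Thus two eigenvalues of $\mathsf K$ stay bounded away from zero, their spectral projection tends to $\Pi_0$, and the other eigenvalues tend to zero.

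For $L=\beta=1$ we have $G(e^{\mathrm i\eta\omega})=\mathsf K(s+\mathsf K)^{-1}$, where $s=(e^{\mathrm i\eta\omega}-1)/\eta$. Since $\eta\le1$, we have $|s|\asymp\omega$ for small $\omega$. Choose $\omega_1$ small and then $\epsilon$ small. Then $G$ is as close to $\Pi_0$ as we wish for $\omega\in[\omega_1/2,\omega_1]$, uniformly in $\eta$. On this arc, $G\mathsf P$ has spectral radius at least $\sqrt{a'}$.

By (B.3), $\Lambda_i^2\ge c(\eta/n)(a')^i$. The hypotheses give $n/\eta\le T\le a^H$. Fix $\gamma\in(0,1]$ with $ae^{2\gamma}<a'$. For large $H$, Lemma B.4 applies with $k_0=H-1$. ∎

**Proof of Corollary 5.6.** For part 1, all entries of (3.1) are positive, so Condition 5.1 holds. The proof of Theorem 5.2 gives an MDP that is $(c,c\eta)$-misleading for the kernel critic at a depth $k\le C\log(2T)$. Here we used $\mathbb P(\mathsf d=1)=\eta\lambda/2$.

By Lemma B.1, the perturbed run of Lemma B.6 is within $C^{k+1}m^{-1/4}$ of the kernel run in $L^2$. Comparing it with the identically zero run shows that its masses at depths at most $k$ have expectation at most $C^{k+1}K$. Since $C^{k+1}$ is polynomial in $T$, Markov's inequality shows that the same MDP is misleading for the network. Uniform exploration also loses a constant per episode at that depth, which gives the regret claim.

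For part 2, apply Lemma B.2 to the perturbed run with $\iota=H$. Its masses are at most $CK\Gamma H\le m^{1/10}$, so it tracks the network. Now repeat the proof of Theorem 5.3, giving the run started at $Q^\star$ the same shifts. This adds $O(\Gamma m^{-1/4})$ to the error. ∎

### B.3 Proofs of the Technical Lemmas

**Proof of Lemma B.1.** A step on one record $(X,A)$ with label zero changes $\|f\|_\kappa^2$ by
$$-(2\eta-\eta^2\kappa(X,X))f(X,A)^2\le-\eta f(X,A)^2.$$
Moreover $\mathbb Ef(X,A)^2\ge\lambda\|f\|_\kappa^2$. So this step never increases the norm, and it contracts the expected $q$th power by the factor $1-\eta\lambda$. By convexity the same holds for a batch. The labels add a term of norm at most $C\eta y_j$, and Minkowski's inequality gives (a).

For (b), apply (a) with $q=2$ to the difference of the two runs. Let $b_i(t)$ be the $L^2$ distance between their depth-$i$ targets, with $b_{-1}=0$. The maximum over actions is nonexpansive, so the labels in round $t$ differ by at most $b_{i-1}(t)+\alpha_i$ in $L^2$. Unrolling (a) and the target average gives
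$$b_i(t)\le C_0\,\mathbb E\bigl[(b_{i-1}(t-\mathsf d)+\alpha_i)\mathbf 1\{\mathsf d\le t\}+\iota\,\mathbf 1\{\mathsf d>t\}\bigr].$$
Iterate in $i$ and use (B.1). ∎

**Proof of Lemma B.2.** Write $e_i=Q_i-Q_i^\star$ and $\bar e_i=\bar Q_i-Q_i^\star$. Let $y_i(t)$ be the conditional mean of the unshifted label in round $t$, minus $Q_i^\star$. It is a sup-norm nonexpansive function of $\bar e_{i-1}(t)$ that vanishes at zero. Then
$$e_i(j)=\sum_{l<j}(I-\eta\mathsf K)^{j-1-l}\eta\mathsf K\,y_i(\lfloor l/L\rfloor)+\Xi_i(j),\tag{B.4}$$
where $\Xi$ collects the initial error, the shifts and the sampling noise.

*Step 1: reduction to a deterministic claim.* We claim that if $\xi\ge\iota$ and $\|\Xi\|_\infty\le\xi$ up to some step, then all errors up to that step are at most $\Gamma_0\xi$. Here $\Gamma_0$ has the form stated for $\Gamma$.

Assume the claim. Put $B=\Gamma(\iota+\alpha+H\varrho)$ and stop at the first step where an error exceeds $B$. Until then, each record contributes a martingale difference of size at most $C\eta(H+B)/n$. Also $\sum_l\|(I-\eta\mathsf K)^l\|\le C/\eta$. Azuma's inequality and a union bound give, with probability at least $1-p$,
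$$\|\Xi\|_\infty\le C(\iota+\alpha+(H+B)\varrho)$$
up to and including that step. With $\Gamma=4C\Gamma_0$ and $\Gamma\varrho\le1$, the claim bounds all errors by $B/2$. So the run never stops.

It remains to prove the claim. By (B.4), it suffices to bound the targets.

*Step 2: the tracking error.* Extend $\bar e_i$ and $y_i$ to negative times by their initial values. Define
$$\Omega_i(u)=\sup_t\|\bar e_i(t)-\bar e_i(t-u)\|_\infty,\qquad\Omega_{-1}=0.$$
Then $\|\bar e_i(t)\|_\infty\le\iota+\sup_u\Omega_i(u)$. Put $\epsilon_i(t)=e_i((t+1)L)-y_i(t)$ for $t\ge0$, and $\epsilon_i(t)=e_i(0)-y_i(0)$ for $t<0$. Equation (B.4) gives
$$\epsilon_i(t)=\sum_{u\ge1}\mathsf E^u(I-\mathsf E)\bigl(y_i(t-u)-y_i(t)\bigr)+O(\xi).$$
Consequently
$$\|\epsilon_i\|_\infty\le C\sum_{u\ge1}(1-\delta)\delta^u\,\Omega_{i-1}(u)+C\xi.\tag{B.5}$$
Below we use only that these weights have total mass at most $\delta$ and first moment at most $\tau$. Since $\chi$ increases to one with $\tau$, we may enlarge $\tau$ and $\delta=\tau/(1+\tau)$ and assume $\chi\ge1/H$. This changes $e^{C\chi H}$ by a constant factor.

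*Step 3: a coupling.* Let $g,g'$ be independent geometric variables on $\{1,2,\dots\}$ with success probability $\beta$. Target averaging means that $\bar e_i(t)=\mathbb E[(y_i+\epsilon_i)(t-g)]$.

To represent $\bar e_i(t-u)$, use the variable equal to $g-u$ when $g>u$ and to $g'$ otherwise. It is again geometric. The two sampled times then differ by
$$u'=(u-g+g')\mathbf 1\{g\le u\},$$
and $\mathbb Eu'=u$. Therefore
$$\Omega_i(u)\le\mathbb E\,\Omega_{i-1}(u')+2\|\epsilon_i\|_\infty\,\mathbb P(g\le u).\tag{B.6}$$

Let $C_2$ be a large constant. If $\varsigma^2\le C_2(\tau+\tau^2)$, then $\chi\ge c\delta$. In this case (B.5) and (B.6) give $\sup\Omega_i\le(1+C\delta)\sup\Omega_{i-1}+C\xi$, which proves the claim.

*Step 4: a concave modulus.* Suppose now that $\varsigma^2>C_2(\tau+\tau^2)$, so that $\chi\asymp\tau^2/\varsigma^2$. For $0<\vartheta\le\beta$, put $\psi(u)=1-e^{-\vartheta u}$.

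The second derivative of $\vartheta\mapsto\log\mathbb Ee^{-\vartheta g'}$ is $q/(1-q)^2$, where $q=(1-\beta)e^{-\vartheta}$. On $[0,\beta]$ it is at least $\varsigma^2/(4e)$. Hence
$$\mathbb Ee^{-\vartheta g'}\ge e^{-\vartheta/\beta}\bigl(1+\vartheta^2\varsigma^2/(8e)\bigr).$$
The variable $\mathbb E[u'\mid g]$ has mean $u$ and is at most $u+1/\beta$. Conditioning on $g$ and applying Jensen's inequality gives
$$\mathbb E\psi(u')\le\psi(u)-c_1\vartheta^2\varsigma^2e^{-\vartheta u}\,\mathbb P(g\le u),\qquad c_1=1/(8e^2).\tag{B.7}$$

Suppose that $\Omega_{i-1}\le W\psi$ with $W\vartheta\tau\ge\xi$. Since $\psi(u)\le\vartheta u$, (B.5) gives $2\|\epsilon_i\|_\infty\le C_3W\vartheta\tau$. Choose $\vartheta=C_3\tau/(c_1\varsigma^2)$. This is at most $\beta$ for large $C_2$, because
$$\tau/\varsigma^2\le C_2^{-1/2}\min\{1,1/\varsigma\}\le2C_2^{-1/2}\beta.$$
Now (B.6) and (B.7) yield
$$\Omega_i(u)\le W\psi(u)+C_3W\vartheta\tau\,\mathbb P(g\le u)(1-e^{-\vartheta u})\le(1+C\chi)W\psi(u).$$
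Starting from $W=\xi/(\vartheta\tau)\le CH\xi$ proves the claim.

*Step 5: the two other choices of $\Gamma$.* If $\kappa$ is diagonal, the weights in (B.4) are nonnegative in each coordinate and sum to at most one. Each depth then adds at most $\xi$ to the error.

Let $L=\beta=1$, and let $\nu$ be the product of $\mu$ and the uniform action law. Jensen's inequality and the marginal condition give
$$\|y_i\|_\nu^2\le\mathbb E_\mu\max_ae_{i-1}(X,a)^2\le A\|e_{i-1}\|_\nu^2.$$
Fix a step $j_0$. Put $q=1-\eta\lambda/H$ and $\|f\|_*^2=\sum_{j=0}^{j_0}q^{2(j_0-j)}\|f(j)\|_\nu^2$. On an eigenspace of $\mathsf K$ with eigenvalue $\lambda'$, the reweighted coefficients of (B.4) are $\eta\lambda'(1-\eta\lambda')^{u-1}q^{-u}$ for $u\ge1$. They sum to at most $(1-1/H)^{-1}$, and their squares sum to at most $C\eta$. Young's inequality gives
$$\|e_i\|_*\le\frac{\sqrt A}{1-1/H}\|e_{i-1}\|_*+C\xi\sqrt{H/\eta}.$$
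Iterating, and applying Cauchy–Schwarz to (B.4), gives $\|e_i(j_0)\|_\infty\le C\sqrt HA^{H/2}\xi$. ∎

**Proof of Lemma B.3.** Since $\mu$ is uniform, $\mathsf K$ and $\mathsf N$ are symmetric.

*Step 1: a large off-diagonal entry.* Choose a state $s$ such that $\mathbf e_s$ has a component in the bottom eigenspace of $\mathsf K$. By Condition 5.1, $\mathbf e_s$ is not an eigenvector. It therefore also has a component with some eigenvalue $\lambda'>\lambda$.

The function $x\mapsto(1-\eta x)^{-L}-1$ is convex and vanishes at zero. So the corresponding eigenvalue of $\mathsf N$ is at most $(\lambda/\lambda')\tau$. The sum $\sum_{y\ne s}\mathsf N_{sy}^2$ is the variance of the spectral measure of $\mathsf N$ at $\mathbf e_s$. Hence
$$\max_{y\ne s}|\mathsf N_{sy}|\ge c\tau.$$
If $L=1$, then $\mathsf N=(\eta\mathsf K)^{-1}-I$. The same bound then holds for some $s$ whenever $\kappa$ is non-diagonal.

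*Step 2: the chain.* Let the permutation $F$ cycle three states $s\to s'\to s''\to s$ and fix the rest. Set $\pi(s)=1$ and $\pi(x)=2$ for $x\ne s$. Action $\pi(x)$ moves $x$ to $F(x)$. All other actions follow a doubly stochastic matrix $B$, chosen below.

Put $\zeta=e^{2\pi\mathrm i/3}$. Let $v$ equal $1,\zeta,\zeta^2$ on the cycle and zero elsewhere. Then $v\circ F=\zeta v$, and $\zeta$ is a simple eigenvalue of this permutation. Define
$$\theta=\frac1{3\zeta}\sum_x\overline{v(x)}\,(\mathsf NP_{\pi(x)}v)(x)=\theta_0+\frac1{3\zeta}\sum_yb_y\,(Bv)(y).$$
Here $\theta_0$ does not depend on $B$, and
$$b_y=\mathsf N_{sy}\quad(y\ne s),\qquad b_s=\bar\zeta\,\mathsf N_{ss'}+\bar\zeta^2\,\mathsf N_{ss''}.$$

Let $\Delta=|b_y-b_{y'}|$ be the largest difference between two of these coefficients. Since $\bar\zeta+\bar\zeta^2=-1$, every $x\ne s$ satisfies $|b_s+\mathsf N_{sx}|\le2\Delta$. It also satisfies $|b_s-\mathsf N_{sx}|\le\Delta$. Step 1 therefore gives $\Delta\ge c\tau$.

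For distinct cycle states $o,o'$, take
$$B=S^{-1}\bigl[\mathbf 1\mathbf 1^\top+(\mathbf e_y-\mathbf e_{y'})(\mathbf e_o-\mathbf e_{o'})^\top\bigr].$$
Then $\theta-\theta_0=(b_y-b_{y'})(v(o)-v(o'))/(3S\zeta)$. The six differences $v(o)-v(o')$ are the vertices of a regular hexagon centered at zero. One of them gives $|\operatorname{Im}\theta|\ge\Delta/(2S)\ge c\tau$.

*Step 3: the spectral radius.* Put $w=1-e^{-\mathrm i\omega}=\mathrm i\omega+O(\omega^2)$. Up to the scalar factor in (B.2), the nonzero eigenvalues of $G\mathsf P$ are those of the map
$$f\mapsto\Bigl(x\mapsto\bigl[(I+w\mathsf N)^{-1}P_{\pi(x)}f\bigr](x)\Bigr).$$
For $|\omega|\le1$ and $\tau|\omega|\le c$, first-order perturbation of the simple eigenvalue $\zeta$ gives the eigenvalue $\zeta(1-w\theta+O(\tau^2\omega^2))$. The scalar factor has squared modulus $(1+\varsigma^2|w|^2)^{-1}$.

Give $\omega$ the sign of $\operatorname{Im}\theta$. The logarithm of the spectral radius is then at least
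$$c\tau|\omega|-C(\tau+\tau^2+\varsigma^2)\omega^2.$$
Take $|\omega|\in[\omega_*/2,\omega_*]$, where $\omega_*=c'\chi/\tau$ and $c'$ is small. This range is admissible because $\chi\le\min\{1,\tau\}$. On it, the bound is at least $2\gamma$ with $\gamma=c\chi$. Finally $\omega_*\ge c'\chi/\ell$, and (B.3) completes the proof. ∎

**Proof of Lemma B.4.**

*Step 1: amplification is visible in an action contrast.* Put $\mathsf af=\mathbb E_\mu f^\pi$ and $\Pi f=f^\pi-(\mathsf af)\mathbf 1$. Define
$$\widetilde M^{(i)}=G\,\Pi M^{(i)},\qquad\widetilde\Lambda_i=\sigma\|\widetilde M^{(i)}\|_2.$$
On the unit circle $\operatorname{Re}(1-z^{-1})\ge0$, and all eigenvalues of $I+\mathsf N$ are $\asymp1+\tau$. Hence $\|G(e^{\mathrm i\omega})\|\le1$, and for $|\omega|\le\pi$ all singular values of $G$ are
$$\asymp(1+\varsigma|\omega|)^{-1}(1+\tau|\omega|)^{-1}.$$
Since $\ell\asymp1+\varsigma+\tau$, it follows that $\Lambda_0\asymp\widetilde\Lambda_0\asymp\sigma/\sqrt\ell$.

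Split $f^\pi$ into its mean and $\Pi f$. Because $G$ has bounded condition number,
$$M^{(i+1)}=(G\mathbf 1)\,\mathsf aM^{(i)}+O(\|\widetilde M^{(i)}\|_F)$$
at every frequency. Also $|\mathsf aG\mathbf 1|=|\langle\mathbf 1,G\mathbf 1\rangle_\mu|\le1$. So $\|\mathsf aM^{(i+1)}\|_2\le\|\mathsf aM^{(i)}\|_2+C\|\widetilde M^{(i)}\|_2$, and therefore
$$\Lambda_i\le C\sum_{u<\max\{i,1\}}\widetilde\Lambda_u.\tag{B.8}$$

*Step 2: the instance.* Put $w_i=e^{\gamma i}/(2+\gamma i)^2$. This sequence is increasing, and for $i\le k$,
$$\frac{w_i}{w_k}\le2e^{-\gamma(k-i)/2},\qquad\sum_{u\le i}w_u\le\frac{Cw_i}\gamma,\qquad\sum_{u\le i}w_uw_{i-u}\le\frac{Cw_i}\gamma.$$
Let $\epsilon_0=c_0\gamma^4$. The small constant $c_0$ is chosen after all other constants in this proof, except the one in the assumption on $R$.

Let $k$ be the first index with $\widetilde\Lambda_k\ge\epsilon_0w_k$. We have $k<k_0$, since otherwise (B.8) would give $\Lambda_{k_0}<e^{\gamma k_0}$. Set $s=\epsilon_0/(8\widetilde\Lambda_k)$, which is at most $1/2$. By (B.8),
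$$s\Lambda_i\le\frac{C\epsilon_0w_i}{\gamma w_k}\quad(i\le k),\qquad\Lambda_i\le\frac{C\epsilon_0w_i}\gamma\quad(i<k).\tag{B.9}$$

The MDP starts from $\mu$ and has three parts.

- At depths $0,\dots,k$ it follows the chain. Action $\pi(x)$ has reward $0$, and all others have reward $-1/2$. At depth $0$, an independent uniform sign times $s$ is added to every reward.
- At depth $k+1$, action 1 keeps the state and has reward $0$. The other actions redraw the state from $\mu$ and have reward $-\epsilon_1$, which is fixed in Step 4.
- At greater depths, every action redraws the state from $\mu$ and has reward $0$.

This MDP belongs to $\mathfrak M_H(\mu)$. All its optimal state values are zero, so $Q^\star$ equals the mean reward.

*Step 3: a linear comparison run.* Let $e_i$, for $i\le k+1$, start at zero and follow (4.1), with targets $\bar e_i$. Its labels are the reward noise at depth $0$ and $\bar e_{i-1}^{\,\pi}(X')$ at depth $i\ge1$. Then $Q^\star+e$ is the perturbed run that starts at $Q^\star$ and bootstraps with $\pi$ in place of the maximum.

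Let $\xi_u(j)$ be the increment of $e_u$ at step $j$ minus its conditional mean. Put
$$Z_u(t)=(I-\mathsf E)^{-1}\sum_{l=0}^{L-1}(I-\eta\mathsf K)^{L-1-l}\xi_u(tL+l).$$
For $i\le k$ we then have $\bar e_i=\sum_{u\le i}M^{(i-u)}*Z_u$, where $*$ is convolution over rounds. Summing a geometric series on each eigenspace gives
$$\frac{\eta^2}n\sum_{l=0}^{L-1}(I-\mathsf E)^{-2}(I-\eta\mathsf K)^{2l}\asymp\sigma^2I.\tag{B.10}$$

Fix $q\ge2$ and put $b_i=\sup_t\|\bar e_i(t)\|_{L^q}$, with $b_{-1}=s$. By Lemma B.1(a), each record contributes to $\xi_u$ a martingale difference of $L^q$ norm at most $Cq\eta b_{u-1}/n$. Real martingale differences satisfy $\|\sum d_l\|_{L^q}\le q(\sum\|d_l\|_{L^q}^2)^{1/2}$ (Burkholder, 1988). Together with (B.10), this gives
$$b_i\le Cq^2\Bigl(s\Lambda_i+\sum_{u=1}^i\Lambda_{i-u}b_{u-1}\Bigr).$$
If $q^2\epsilon_0/\gamma^2$ is below a small constant, induction using (B.9) yields
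$$b_i\le\frac{Cq^2\epsilon_0}\gamma\cdot\frac{w_i}{w_k}\qquad(i\le k).\tag{B.11}$$
We use this for $q=4$ and for $q=q_0:=16\log(2C_0)/\gamma$. Both are admissible when $c_0$ is small.

*Step 4: the comparison run errs.* Put $V(x)=\bar e_{k+1}(R)(x,1)-\bar e_{k+1}(R)(x,2)$. The transfer matrix from $Z_0$ to $V$ is $\widetilde M^{(k)}$.

The variable $V$ is a sum of martingale differences, one per episode. In each of them, the part proportional to that episode's reward sign is orthogonal to the rest. This part of $\xi_0(j)$ has covariance at least $c\eta^2s^2I/n$, because $\kappa$ is positive definite. By (B.10),
$$\sum_x\mathbb EV(x)^2\ge cs^2\sigma^2\sum_{t\le R}\|\widetilde M^{(k)}_t\|_F^2.$$
Without the restriction $t\le R$, the right side would equal $c(\epsilon_0/8)^2$. By $\|G_t\|\le C\,\mathbb P(\mathsf d=t)$ and (B.1), the omitted tail is at most $C^{k+2}e^{-cR/\ell}$. The assumption on $R$ makes it at most half of the total. So some $x$ has $\mathbb EV(x)^2\ge c_1^2\epsilon_0^2$, with $c_1\le1$.

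Lemma B.1(a) and (B.11) give $\|V(x)\|_{L^4}\le C\epsilon_0/\gamma$. Flipping all reward signs flips $V$, so its law is symmetric. The Paley–Zygmund inequality now gives
$$\mathbb P\{V(x)\le-4\epsilon_1\}\ge c_2\gamma^4,\qquad\epsilon_1:=c_1\epsilon_0/8.\tag{B.12}$$
The run $e$ does not depend on $\epsilon_1$, and $c_1,c_2$ do not depend on $c_0$.

*Step 5: restoring the maximum and the zero initialization.* The action gap at depths $i\le k$ is $1/2$. So the shifts of the comparison run at depth $i+1$ are at most
$$2\|\bar e_i\|_\infty\mathbf 1\{\|\bar e_i\|_\infty\ge1/4\}\le(4\|\bar e_i\|_\infty)^{q_0/2}.$$
By (B.11) with $q=q_0$, their $L^2$ norm is at most
$$\bigl(Cc_0\gamma e^{-\gamma(k-i)/2}\bigr)^{q_0/2}\le(Cc_0\gamma)^8(2C_0)^{-(k-i)}.$$
Lemma B.1(b), applied to the actual run and the comparison run, gives
$$\|\bar Q_{k+1}(R)-Q_{k+1}^\star-\bar e_{k+1}(R)\|_{L^2}\le2C_0(Cc_0\gamma)^8+C^{k+2}e^{-cR/\ell}.$$
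For small $c_0$, and by the assumption on $R$, this is at most $\epsilon_1\gamma^2\sqrt{c_2/2}$. The discrepancy therefore exceeds $\epsilon_1$ with probability at most $c_2\gamma^4/2$.

Combining this with (B.12), with probability at least $c_2\gamma^4/2$,
$$\bar Q_{k+1}(R)(x,1)-\bar Q_{k+1}(R)(x,2)\le\epsilon_1-4\epsilon_1+2\epsilon_1=-\epsilon_1.$$
The true gap in favor of action 1 is $\epsilon_1$. ∎

**Proof of Lemma B.5.** Choose $x$ with $\mu(x)\le1/2$. The MDP starts from $\mu$ and has three parts.

- Below depth $k_1$ the state never changes. The only reward there is the indicator of $x$ at depth $0$.
- At depth $k_1$, action 1 keeps the state and has reward $-\mathbf e_x/4$. The other actions redraw the state from $\mu$ and have reward $0$.
- At greater depths, every action redraws the state and has reward $0$.

At state $x$ and depth $k_1$, action 1 is optimal with gap at least $1/4$. Put $p_R=\mathbb P(\mathsf d\le R)$.

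First remove the depth-$0$ reward. All critics below depth $k_1$ then stay at zero, and so does the head of action 2 at depth $k_1$. The final target contrast $V$ at $x$ has mean $-\frac14(\sum_{t\le R}G_t)_{xx}$.

The operator $\sum_{t\le R}G_t$ is self-adjoint. Each of its eigenvalues is the probability that a delay stochastically smaller than $\mathsf d$ is at most $R$. Hence $\mathbb EV\le-p_R/4$. Comparison with the zero run in Lemma B.1(b) gives $\|V\|_{L^2}\le Cp_R$. By Paley–Zygmund, $\mathbb P\{V\le-p_R/8\}\ge c$.

Now restore the depth-$0$ reward. By Lemma B.1(b) and (B.1), the final target changes in $L^2$ by at most
$$C_0^{k_1+1}\,\mathbb P(\Sigma_{k_1+1}\le R)\le C_0\,p_R\Bigl(\frac{2eC_0R}{k_1\ell}\Bigr)^{k_1}.$$
This is an arbitrarily small multiple of $p_R$ when $R/(k_1\ell)$ is a small enough constant. Chebyshev's inequality completes the proof. ∎

**Proof of Lemma B.6.** Fix a depth. While the mass of the neural run is at most $m^{1/10}$, every hidden row and head entry moves by at most $Cm^{-2/5}$. This region of parameter space is convex, so it also contains the target parameters.

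Apply Hoeffding's inequality to the $m/2$ independent pairs of neurons. Outside an event of probability $Ce^{-cm^{1/5}}$, two facts hold.

- The initial tangent kernel is within $m^{-2/5}$ of $\mathbf 1\{a=a'\}\kappa(x,x')$.
- At most a fraction $C'm^{-2/5}$ of the neurons can change activation on $\mathcal X$ within the region. This uses that $w^\top x$ has bounded density near zero.

Consequently, for any $\theta,\theta'$ in the region,
$$\langle\nabla Q_\theta(x,a),\nabla Q_{\theta'}(x',a')\rangle=\mathbf 1\{a=a'\}\kappa(x,x')+O(m^{-2/5}).$$
The displacement of the online or target parameters has the form $\sum_lc_l\nabla Q_{\theta_l}(X_l,A_l)$, where $\sum_l|c_l|$ is at most the mass. Integrate the gradient along the segment from the initialization, where the output is zero. This gives
$$Q_\theta(x,a)=\sum_{l:A_l=a}c_l\,\kappa(x,X_l)+O(m^{-3/10}).$$

Define the perturbed run by shifting each label so that its TD error equals that of the network, and then clipping the shift to $[-2m^{-1/4},2m^{-1/4}]$. As long as no clipping has occurred, this run equals the kernel sum above, so it is within $m^{-1/4}$ of the network. The next shift is then not clipped either. Depths $0,\dots,k$ do not depend on greater depths, and induction on the steps proves the lemma. ∎
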